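\documentclass[12pt,onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{\textsc{Relay-LCB}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multi-Agent Bandits with Short Messages: The Optimal Trade-off between Rounds and Regret on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ agents on a connected graph $G$ who play the same stochastic bandit with $K\ge N$ arms for $T$ steps and talk to their neighbors in prescheduled rounds. On the complete graph, Agarwal, Aggarwal and Azizzadenesheli obtained per-agent regret $O(\sqrt{(K/N+N)T}\log T)$ with $O(\log T)$ rounds of $O(\log K)$-bit messages. We determine the trade-off between rounds and worst-case regret on every graph, up to universal constant factors in each. For an explicit function $S_G(B)$ of the ball sizes of $G$, and all large $T$, every algorithm with $B$ rounds leaves some agent with regret $\Omega(\sqrt{KT/S_G(B)})$, even with unbounded messages. Our algorithm, \ALG, gives every agent regret $O(\sqrt{KT/S_G(B)})$ with $O(B)$ rounds of $O(\log K)$-bit messages. In particular, the centralized rate $O(\sqrt{KT/N})$ is attainable on every graph, with no logarithmic factor and with communication independent of $T$. Writing $D$ for the diameter, this rate takes $\Theta(\log\log N)$ rounds on the complete graph, $\Theta(D)$ rounds on tori, and $\Theta(D\log\log N)$ rounds on hypercubes and bounded-degree expanders.
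\end{abstract}

\section{Introduction}

Suppose that $N$ agents, linked by a network, face the same $K$-armed bandit for $T$ steps. They might be battery-powered devices that tune a common configuration and switch on their radios only at agreed times. Each wake-up carries a short packet across one link. The designer has to decide how many wake-ups to pay for, when to hold them, and what to send.

Without communication, the minimax regret of an agent is of order $\sqrt{KT}$. No amount of communication brings the worst agent below order $\sqrt{KT/N}$. Agarwal, Aggarwal and Azizzadenesheli \cite{AAA} asked how closely the second rate can be approached with few rounds and $O(\log K)$-bit messages. Their main theorem gives regret $O(\sqrt{(K/N+N)T}\log T)$ with $O(\log T)$ rounds on the complete graph. On a graph of diameter $D$ and maximum degree $K_G$, they obtain $\tilde O(D\sqrt{(K/N+K_G)DT})$ with $O(D\log T)$ rounds.

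We solve this problem, up to constants, for every connected graph $G$ and every budget of $B$ rounds. We define a number $S_G(B)\in[1,N]$ that depends only on $B$ and the sizes of the balls of $G$. Theorem~\ref{thm:upper} gives every agent regret
\[
O\Big(\sqrt{KT/S_G(B)}+D\log\log N\Big)
\]
with $O(B)$ rounds of $O(\log K)$-bit messages. Theorem~\ref{thm:lower} shows that $B$ rounds cannot beat the first term, whatever is sent. On the complete graph, this removes the additive $N$ and the factor $\log T$ from the leading term of \cite{AAA}, and replaces $O(\log T)$ rounds by the optimal $O(\log\log N)$. On other graphs it also removes the degree and the factor $D^{3/2}$.

In our algorithm an agent stores one arm and a lower confidence bound on its mean, and relays the pair with the highest bound it has seen. The main difficulty is that a single schedule must serve the whole graph. Some agents are best served by recent samples from a few nearby agents, and others by old samples from very many distant ones. Splitting the exploration among all such scales would cost logarithmic factors. We show that two scales per epoch suffice, provided each round of the schedule is copied a constant number of times into nearby epochs.

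Finally, we evaluate $S_G$ on standard networks. On a torus it is of the order of the number of agents within $B$ hops. On a tree-like graph it is only the square root of that number. On a bounded-degree expander, $O(D)$ rounds do not suffice for the centralized rate.

\section{Related Works}

The closest work is \cite{AAA}, whose model and count of rounds we adopt. Dividing the arms among the agents and adding recommended arms to each share is an idea from that paper and from the gossip algorithms of \cite{SGS,CSGS}. Our messages contain a score as well as an arm index, so they are longer than those of \cite{AAA} by a constant factor. We also use knowledge of the graph to design the protocol.

With a central server, Wang et al.\ \cite{WHCW} obtain average regret $O(\sqrt{KT\log T/N})$ while sending $O(N\log(NK))$ numbers in expectation. They make communication independent of $T$ by starting with a period of solitary play, as we do. Mart\'inez-Rubio et al.\ \cite{MKR} treat general graphs with communication at every step. Barnea et al.\ \cite{BLM} obtain individual regret $O(\sqrt{KT\log T/N}+K^2+K\sqrt{\log T})$ on every graph, with $O(\log(NK))$-bit messages sent at every step. They also obtain $O(\sqrt{KT\log K\log T/N}+K\log K\log T)$ when each agent communicates $O(\log T)$ times, with messages of $O(K\log N)$ bits. That is a count per agent, whereas we count the steps at which the network is used.

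Trade-offs involving rounds are known when every round reaches all agents. Liu et al.\ \cite{LCZ} and Karpov and Zhang \cite{KZ} study gap-dependent regret, and \cite{HKKLS,TZZ} study pure exploration. In particular, Hillel et al.\ \cite{HKKLS} let each agent solve a subproblem and report one arm with an estimate of its mean. We know of no earlier matching bounds on rounds and regret for a general graph.

Several of our tools are borrowed. Doubly exponential time grids come from batched bandits \cite{CDS,PRCS,GHRZ}. We use MOSS \cite{AB} locally and recommend a randomly chosen played arm, as in \cite{BMS}. Sending nearby numbers modulo a fixed quantity appears in decentralized optimization \cite{LD}. Lemma~\ref{lem:cover} is the Vitali covering argument, and similar placements of replicated resources appear in \cite{KR}. The tournament of Section~\ref{sec:teams} follows the multi-stage selection methods of \cite{EMM,AAAK}. The change of measure in Theorem~\ref{thm:lower} is that of \cite{ACFS}.

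\section{Problem Formulation}

There are $N\ge2$ agents and $K\ge N$ arms. At step $t\in[T]$, agent $n$ plays an arm $i_n(t)$ and observes a fresh independent sample from its reward distribution. The distribution of arm $a$ is $1$-sub-Gaussian with mean $\mu_a\in[0,1]$. In the analysis of our algorithm, arm $1$ denotes an optimal arm and $\Delta_a=\mu_1-\mu_a$ is the gap of $a$. The regret of agent $n$ is
\[
R_n(T)=\E\sum_{t=1}^T\Delta_{i_n(t)}.
\]

The agents are the vertices of a connected undirected graph $G$ of diameter $D$. They know $G$ and $T$. In a \emph{round}, all agents simultaneously send messages to their neighbors, so information moves one hop. As in \cite{AAA}, the rounds follow steps $t_1\le\dots\le t_B$ that are fixed in advance. Our algorithm holds at most one round per step. Our lower bound allows several, as well as shared randomness and unbounded messages.

Let $V_n(r)$ be the number of agents within distance $r$ of $n$, including $n$. For $0<x\le N$, put
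\[
d_n(x)=\min\{r\ge0:V_n(r)\ge x\},\qquad d(x)=\max_n d_n(x).
\]
A \emph{schedule} is a list $z_1\le\dots\le z_B$ in $[0,1]$, whose entries represent fractions of the horizon. Let $\nu[w,z)$ be the number of its entries in $[w,z)$, and set
\[
I_n(z)=\int_0^z V_n\big(\nu[w,z)\big)\,dw .
\]
Up to rounding, $TI_n(z)$ is the number of pulls whose outcomes can reach $n$ by time $zT$. The schedule \emph{supports} $s$ if
\begin{equation}\label{eq:support}
I_n(z)\ge sz^2\qquad\text{for all }n\in[N]\text{ and }z\in(0,1].
\end{equation}
The \emph{speedup} of $G$ with $B$ rounds is
\[
S_G(B)=\sup\{s:\text{some schedule with $B$ entries supports }s\}.
\]
Since $z\le I_n(z)\le Nz$, every schedule supports $1$, and $1\le S_G(B)\le N$.

Throughout, $\log$ is the natural logarithm and $\|X\|_2=(\E X^2)^{1/2}$. The letter $C$ denotes a universal constant that may change between occurrences.

\section{\ALG\ Algorithm}

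Fix $B$, let $s=\max\{1,S_G(B)/2\}$, and fix a schedule with $B$ entries that supports $s$. All parameters below are computed from this schedule before play begins.

\emph{Blocks.} For each integer $x\le N$, partition the arms into $x$ nonempty blocks of size at most $\lceil K/x\rceil$. Go through the agents in nondecreasing order of $d_n(x)$. Select the ball of radius $d_n(x)$ around $n$ if it is disjoint from all balls selected so far. In each selected ball, give the $x$ blocks to $x$ different agents. Give the other agents arbitrary blocks. Let $\mathcal S_n(x)$ be the block of agent $n$.

\emph{Epochs.} Epochs are numbered backwards, $j=J,J-1,\dots,0$, where $J=\lceil2\log_2\log_2N\rceil$. Put
\[
\tau_j=16^{-2^{j/2}},\quad m_j=\lceil\tau_jT\rceil,\quad b_j=\sqrt{\frac{12\log N}{m_j}},\quad
x_j=\lceil s\tau_j^{1/4}\rceil,\quad y_j=\lceil s/\tau_j\rceil .
\]
Epoch $j$ has a \emph{coarse search} with $x_j$ blocks, whose result is accurate enough for the next epoch. If $s/\tau_j^2\le N$, it also has a \emph{fine search} with $y_j$ blocks. The result of a fine search may take many epochs to arrive, but it is accurate enough for the whole horizon. Let $\mathcal X_j$ be $\{x_j,y_j\}$ if there is a fine search, and $\{x_j\}$ otherwise.

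\emph{Rounds.} For $k\ge0$, let $q_k=2^{-2^k}$ and $\nu_k=\nu[2q_{k+1},2q_k)$. Write $\nu_{k:l}=\nu_k+\dots+\nu_l$. Epoch $j$ ends with
\[
r_j=\min\{D,\;3\nu_{k:k+4}\}\ \text{ rounds, where }k=\lfloor j/2\rfloor .
\]
Each $\nu_l$ contributes to at most ten epochs, so $\sum_jr_j\le30B$.

\emph{Records.} Let $\eps=1/(K\sqrt T)$ and $M=K^{21}$. A \emph{record} is a pair $(a,Z)$ of an arm and an integer score. Only $a$ and $Z\bmod M$ are stored or sent, which takes $\lceil22\log_2K\rceil$ bits. Each agent stores one record, whose arm is its \emph{incumbent}. An agent accepts the first record offered to it. Afterwards, an offered record $(a',Z')$ replaces the stored record $(a,Z)$ if $(Z'-Z)\bmod M$ lies in $(0,M/2)$.

The procedure is given in Algorithms~\ref{alg:main} and~\ref{alg:search}. It stops at step $T$ wherever it is. In the first search there is no incumbent to add to the block.

\begin{algorithm}[!htb]
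\caption{\ALG\ at agent $n$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$j=J,J-1,\dots,0$}
 \FOR{$x\in\mathcal X_j$}
  \STATE $(a,\hat\mu)=$ \Search$(\mathcal S_n(x)\cup\{\text{incumbent}\},\,m_j)$
  \STATE Offer itself the record $(a,\lfloor(\hat\mu-b_j)/\eps\rfloor)$
 \ENDFOR
 \FOR{$r=1,\dots,r_j$}
  \STATE Play the incumbent once and send the stored record to all neighbors
  \STATE Offer itself the received records, one at a time
 \ENDFOR
\ENDFOR
\STATE Play the incumbent for the remaining steps
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!htb]
\caption{\Search$(\mathcal A,m)$}\label{alg:search}
\begin{algorithmic}[1]
\FOR{$e=1,2$}
 \STATE Run a fresh copy of MOSS on $\mathcal A$ for $m$ steps
 \STATE Let $a_e$ be the arm played at a uniformly random one of these steps
 \STATE Play $a_e$ another $m$ times, and let $\hat\mu_e$ be the mean of these $m$ rewards
\ENDFOR
\STATE Return the pair $(a_e,\hat\mu_e)$ with the larger $\hat\mu_e$
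\end{algorithmic}
\end{algorithm}

\section{Main Result}

\begin{theorem}\label{thm:upper}
For all $K\ge N\ge2$, every connected graph $G$ on $N$ agents, every $B\ge0$ and every $T\ge1$, there is an algorithm with at most $CB$ prescheduled rounds and messages of $O(\log K)$ bits such that, on every instance and for every agent $n$,
\[
R_n(T)\le C\sqrt{\frac{KT}{S_G(B)}}+CD\log\log(4N).
\]
If $K\ge N\log N$, then \ALG\ achieves this with at most $30B$ rounds, in each of which every agent broadcasts $\lceil22\log_2K\rceil$ bits to its neighbors.
\end{theorem}

The first term dominates once $T\ge(D\log\log(4N))^2$. This section proves the theorem except when both $K$ and $S_G(B)$ are within logarithmic factors of $N$. Section~\ref{sec:teams} treats that case.

We analyze a run that completes all epochs and then plays the incumbent for $T$ more steps. Its regret is at least that of the actual run. The following facts follow from the definitions.
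\begin{itemize}
\item We have $N^{-6}\le\tau_J\le N^{-4}$, and so $TN^{-6}\le m_j\le T$. Also $\mathcal X_J=\{1\}$, so every agent's first search uses all arms.
\item Since $J+1\le N$, the agents make at most $2N^2\le N^3$ calls to \Search\ in total.
\item Every $x\in\mathcal X_j$ satisfies $x_j\le x\le\min\{N,2\sqrt{sN}\}$. The corresponding call uses at most $3K/x$ arms.
\end{itemize}

We first analyze a single call. MOSS is run twice in order to obtain a second-moment bound, which the short encoding of scores requires.

\begin{lemma}\label{lem:search}
Let $(a,\hat\mu)$ be returned by \Search$(\mathcal A,m)$. Put $\mu_{\mathcal A}=\max_{i\in\mathcal A}\mu_i$ and $L=\mu_{\mathcal A}-\mu_a$. Conditionally on the history before the call, its expected regret relative to $\mu_{\mathcal A}$ is at most $160\sqrt{|\mathcal A|m}$, and for all $y\ge0$,
\[
\|L\|_2\le42\sqrt{|\mathcal A|/m},\qquad \|\hat\mu-\mu_a\|_2\le2/\sqrt m,\qquad
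\Pr(\hat\mu-\mu_a>y)\le2e^{-my^2/2}.
\]
\end{lemma}
\begin{proof}
On $k$ arms with $1$-sub-Gaussian rewards, the $m$-step regret of MOSS is at most $39\sqrt{km}$ plus the sum of the gaps \cite[Theorem 9.1]{LS}. Our gaps are at most $1$, so this is at most $40\sqrt{km}$ if $m\ge k$. If $m<k$, the regret is at most $m\le\sqrt{km}$.

Hence $L_e=\mu_{\mathcal A}-\mu_{a_e}$ satisfies $\E L_e\le40\sqrt{|\mathcal A|/m}$. Each of the four stretches of $m$ steps therefore costs at most $40\sqrt{|\mathcal A|m}$.

Let $\xi_e=\hat\mu_e-\mu_{a_e}$. Then $\|\xi_e\|_2\le1/\sqrt m$ and $\Pr(\xi_e>y)\le e^{-my^2/2}$, which gives the last two claims. By the selection rule, $L\le\min\{L_1,L_2\}+|\xi_1|+|\xi_2|$. The variables $L_1,L_2$ are independent and nonnegative, so
\[
\E\min\{L_1,L_2\}^2\le\E L_1\,\E L_2\le1600|\mathcal A|/m.
\]
The bound on $\|L\|_2$ follows.
\end{proof}

Next we show that relaying a record costs nothing that depends on the distance traveled or on the degrees along the way.

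\begin{lemma}\label{lem:relay}
Let $x\in\mathcal X_j$, and let $u$ be an agent with $1\in\mathcal S_u(x)$. Fix an agent $n$ and a time by which $u$ has completed this search and at least $\operatorname{dist}(u,n)$ further rounds have been held. The incumbent $a$ of $n$ at that time satisfies
\[
\E\Delta_a\le C\sqrt{\frac{K/x+\log N}{m_j}} .
\]
\end{lemma}
\begin{proof}
We first control the arithmetic modulo $M$. For a call $\kappa$ to \Search, let $L_\kappa$ be its loss as in Lemma~\ref{lem:search}, let $\xi_\kappa$ be the error of its returned estimate, and let $b_\kappa$ be the width $b_j$ of its epoch. Put
\[
W=\sum_\kappa\big(L_\kappa+|\xi_\kappa|+b_\kappa+\eps\big).
\]
A call in epoch $J$ returns an arm of gap $L_\kappa$. The set of any later call contains an incumbent returned by an earlier call, so its output has gap at most $L_\kappa$ plus the gap of that incumbent. By induction, every returned arm has gap at most $\sum_\kappa L_\kappa$. This holds whether or not scores are compared correctly. Hence every record $(a',Z')$ satisfies
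\begin{equation}\label{eq:W}
\Delta_{a'}\le W,\qquad|\eps Z'-\mu_1|\le W .
\end{equation}
By Lemma~\ref{lem:search} and the triangle inequality,
\[
\|W\|_2\le CN^3\sqrt{KN^6/T}\le CK^9\eps.
\]
For the event $\mathcal E=\{W\le K^{18}\eps\}$, this gives
\begin{equation}\label{eq:bad}
\E[W\mathbf 1_{\mathcal E^c}]\le\frac{\E W^2}{K^{18}\eps}\le C\eps .
\end{equation}
On $\mathcal E$, any two scores differ by at most $2K^{18}<M/2$, so all comparisons are correct.

We next control overestimates. Let $U$ be the maximum of $(\eps Z'-\mu_{a'})_+$ over all records. For a call with budget $m$ and width $b=\sqrt{12\log N/m}$,
\[
\E(\xi_\kappa-b)_+\le\int_0^\infty2e^{-m(b+y)^2/2}\,dy\le\frac{3N^{-6}}{\sqrt m}\le\frac{3N^{-3}}{\sqrt T}.
\]
Summing over the calls gives
\begin{equation}\label{eq:U}
\E U\le3/\sqrt T .
\end{equation}

Let $Z^*$ be the score created by $u$ in the given search. On $\mathcal E$, stored scores never decrease, and after a round each agent's score is at least the previous score of each neighbor. The score of $n$ at the given time is therefore at least $Z^*$, and $\mu_a\ge\eps Z^*-U$. Using \eqref{eq:W} outside $\mathcal E$, we obtain
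\begin{equation}\label{eq:inc}
\Delta_a\le|\mu_1-\eps Z^*|+U+W\mathbf 1_{\mathcal E^c}.
\end{equation}
The set searched by $u$ contains arm $1$, so Lemma~\ref{lem:search} gives
\[
\E|\mu_1-\eps Z^*|\le C\sqrt{K/(xm_j)}+b_j+\eps.
\]
Take expectations in \eqref{eq:inc}, and use \eqref{eq:bad}, \eqref{eq:U} and $\eps\le1/\sqrt T\le1/\sqrt{m_j}$.
\end{proof}

To apply Lemma~\ref{lem:relay}, we need the block of arm $1$ to be searched near every agent.

\begin{lemma}\label{lem:cover}
For every integer $x\le N$ and every agent $n$, each of the $x$ blocks is held by an agent within distance $\min\{D,3d_n(x)\}$ of $n$.
\end{lemma}
\begin{proof}
The ball of radius $d_n(x)$ around $n$ is either selected or meets a previously selected ball, whose radius is at most $d_n(x)$. In both cases a selected ball lies within distance $3d_n(x)$ of $n$. That ball holds every block, and no distance exceeds $D$.
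\end{proof}

The following lemma is the reason that two searches per epoch suffice on every graph.

\begin{lemma}\label{lem:two}
For every agent $n$ and every epoch $j$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $r_j\ge\min\{D,3d_n(x_j)\}$.
\item[(b)] Some earlier epoch $i$, with $j<i\le J$, has a fine search and satisfies
\[
r_i+r_{i-1}+\dots+r_j\ge\min\{D,3d_n(y_i)\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=\lfloor j/2\rfloor$. For $l\ge k$ and $w\in[2q_{l+1},2q_l)$ we have $\nu[w,2q_k)\le\nu_{k:l}$. So \eqref{eq:support} gives
\[
4sq_k^2\le I_n(2q_k)\le\sum_{l\ge k}2q_l\,V_n(\nu_{k:l}).
\]
Since $\sum_{l\ge k}2^{k-l}=2$, some $l\ge k$ satisfies
\begin{equation}\label{eq:volume}
V_n(\nu_{k:l})\ge\frac{sq_k^2}{2^{l-k}q_l}=s\,2^{\,2^l-2^{k+1}-(l-k)} .
\end{equation}

Suppose that $l\le k+4$. As $2^l-2^k\ge l-k$, the right side of \eqref{eq:volume} is at least $sq_k\ge s\tau_j^{1/4}$. Ball sizes are integers, so $d_n(x_j)\le\nu_{k:k+4}$. This gives (a).

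Suppose that $l\ge k+5$, and put $i=2(l-4)$. Then $i\ge2k+2>j$ and $\tau_i=2^{-2^{l-2}}$. Since $l\ge5$, the exponent in \eqref{eq:volume} is at least $2^l-2^{l-4}-l\ge2^{l-1}$. Therefore
\[
N\ge V_n(\nu_{k:l})\ge s/\tau_i^2 .
\]
In particular $\tau_i\ge N^{-1/2}>\tau_J$, so epoch $i$ exists. The same display shows that it has a fine search and that $d_n(y_i)\le\nu_{k:l}$. As $e$ runs from $j$ to $i$, the index $\lfloor e/2\rfloor$ takes every value from $k$ to $l-4$. Hence $\sum_{e=j}^ir_e\ge\min\{D,3\nu_{k:l}\}$, which gives (b).
\end{proof}

We can now sum the regret over the epochs.

\begin{proposition}\label{prop:basic}
Let $\bar K=K+\sqrt{sN}\log N$. Under \ALG, every agent satisfies
\[
R_n(T)\le C\sqrt{\bar KT/s}+CD\log\log(4N).
\]
\end{proposition}
\begin{proof}
Let $\delta_j$ be the largest expected gap of an incumbent, over all agents and all times from the end of epoch $j$ onward. Every search has $x\le2\sqrt{sN}$, so $K/x+\log N\le2\bar K/x$. By Lemmas~\ref{lem:cover} and~\ref{lem:two}, each agent can apply Lemma~\ref{lem:relay} at the end of epoch $j$ to the coarse search of that epoch or to the fine search of an earlier epoch $i$. Since $x_jm_j\ge s\tau_j^{5/4}T$ and $y_im_i\ge sT$, we get
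\begin{equation}\label{eq:delta}
\delta_j\le C\sqrt{\frac{\bar K}{sT}}\;\tau_j^{-5/8}.
\end{equation}

Put $\delta_{J+1}=0$. A set searched in epoch $J$ contains arm $1$, and a set searched later contains the incumbent. So the best arm of a set searched in epoch $j$ has expected gap at most $\delta_{j+1}$. By Lemma~\ref{lem:search}, the searches of epoch $j$ cost an agent at most
\begin{equation}\label{eq:cost}
C\Big(m_j\delta_{j+1}+\sqrt{Km_j/x_j}\Big).
\end{equation}
If $\tau_jT<1$, they last at most $8$ steps and cost at most $8$. Otherwise $m_j\le2\tau_jT$. As $\tau_{j+1}=\tau_j^{\sqrt2}$, \eqref{eq:delta} then bounds \eqref{eq:cost} by
\[
C\sqrt{\bar KT/s}\,\Big(\tau_j^{1-5\sqrt2/8}+\tau_j^{3/8}\Big)\le C\sqrt{\bar KT/s}\;\tau_j^{1/10}.
\]
The series $\sum_{j\ge0}\tau_j^{1/10}$ converges. The steps that accompany rounds cost at most $D(J+1)$, and the final phase costs at most $T\delta_0\le C\sqrt{\bar KT/s}$. Adding these terms and using $J+1\le C\log\log(4N)$ proves the claim.
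\end{proof}

Recall that $s\ge S_G(B)/2$. Proposition~\ref{prop:basic} thus proves Theorem~\ref{thm:upper} whenever $\bar K\le CK$. This covers $K\ge N\log N$, it covers $s\le N/\log^2N$, and it covers all $N$ below any fixed constant. Before treating the remaining case, we prove the converse.

\begin{theorem}\label{thm:lower}
Let $T\ge KN$. For every algorithm on $G$ with $B$ prescheduled rounds and arbitrary messages, there are an instance and an agent $n$ with
\[
R_n(T)\ge\frac1{23}\sqrt{\frac{KT}{S_G(B)}} .
\]
\end{theorem}
\begin{proof}
Write $S=S_G(B)$. The schedule $z_r=t_r/T$ does not support $2S$, so $I_n(z)<2Sz^2$ for some $n$ and $z$. Since $I_n(z)\ge z$, we have $z>1/(2S)\ge1/T$. Thus $t=\lfloor zT\rfloor\ge zT/2$. Put $Q=2Sz^2T$, and note that $Q\ge T/(2S)\ge K/2$.

Let $\mathcal P$ be the set of pairs $(u,t')\in[N]\times[t]$ with
\[
\operatorname{dist}(u,n)\le|\{r:t'\le t_r<t\}|.
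\]
It contains the first $t$ pulls of $n$. Since $\nu[w,z)$ is nonincreasing in $w$ and nondecreasing in $z$,
\[
|\mathcal P|=\sum_{t'=1}^tV_n\big(\nu[t'/T,t/T)\big)\le TI_n(z)\le Q .
\]
Information moves one hop per round. By the triangle inequality, the arm chosen in any pull of $\mathcal P$ is therefore a function of the random seeds and the rewards of earlier pulls of $\mathcal P$.

Take Gaussian rewards of variance $1$. In instance $0$ all means are $0$. In instance $a\in[K]$, arm $a$ has mean $\Delta=\frac12\sqrt{K/Q}\le1$ and the other arms have mean $0$. Let $Y_a$ count the pulls of $a$ in $\mathcal P$, and let $X_a$ count those made by $n$. By the chain rule, the relative entropy between instances $0$ and $a$, restricted to the seeds and the rewards in $\mathcal P$, is $\Delta^2\E_0Y_a/2$. Pinsker's inequality gives
\[
\E_aX_a\le\E_0X_a+\frac{t\Delta}2\sqrt{\E_0Y_a}.
\]
Averaging over $a$ and using concavity,
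\[
\frac1K\sum_a\E_aX_a\le\frac tK+\frac{t\Delta}2\sqrt{\frac QK}\le\frac{3t}4 .
\]
In some instance, then, $R_n(T)\ge\Delta t/4\ge\Delta zT/8=\sqrt{KT/S}/(16\sqrt2)$.
\end{proof}

Near the centralized rate, the number of rounds has a closed form. For $0<\theta\le1/2$, define
\[
\Lambda_G(\theta)=\sum_{k\ge0}d\big(N\theta^{2^k}\big).
\]
We have $d(x)=0$ for $x\le1$, and $d(x)\le D$ always. Counting the terms whose argument is at least $\sqrt N$, and those whose argument exceeds $1$, gives
\begin{equation}\label{eq:Lambda}
d(\sqrt N)\,\log_2\frac{\log N}{2\log(1/\theta)}\le\Lambda_G(\theta)\le D(1+\log_2\log_2N).
\end{equation}

\begin{lemma}\label{lem:Lambda}
A schedule that supports $2\theta N$ has at least $\Lambda_G(\theta)$ entries. Some schedule with $2\Lambda_G(\theta)$ entries supports $\theta^5N$.
\end{lemma}
\begin{proof}
Put $w_k=\theta^{2^k-1}$, so that $w_0=1$ and $w_{k+1}=\theta w_k^2$. If the schedule supports $2\theta N$, then for every $n$,
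\[
2\theta Nw_k^2\le I_n(w_k)\le Nw_{k+1}+w_kV_n\big(\nu[w_{k+1},w_k)\big).
\]
Hence $V_n(\nu[w_{k+1},w_k))\ge\theta Nw_k=N\theta^{2^k}$ for every $n$. So $[w_{k+1},w_k)$ contains at least $d(N\theta^{2^k})$ entries. Summing over $k$ proves the first claim.

For the second, place $d(N\theta^{2^{\lfloor j/2\rfloor}})$ entries at $v_j=\theta^{4\cdot2^{j/2}}$ for each $j\ge0$, and put $v_{-1}=1$. For $z\in(v_j,v_{j-1}]$,
\[
I_n(z)\ge v_jN\theta^{2^{\lfloor j/2\rfloor}}\ge N\theta^{5\cdot2^{j/2}} .
\]
If $j=0$, this is at least $\theta^5Nz^2$. If $j\ge1$, it is at least $Nz^2$, because $z^2\le\theta^{4\sqrt2\cdot2^{j/2}}$ and $4\sqrt2>5$.
\end{proof}

Combining Lemma~\ref{lem:Lambda} with Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:optimal}
Let $0<\theta\le1/2$. With $C\Lambda_G(\theta)$ rounds of $O(\log K)$-bit messages, every agent can have regret at most
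\[
C\theta^{-5/2}\sqrt{KT/N}+CD\log\log(4N).
\]
If $T\ge KN$, then with fewer than $\Lambda_G(\theta)$ prescheduled rounds some agent has regret at least $\frac1{33}\theta^{-1/2}\sqrt{KT/N}$ on some instance.
\end{corollary}

\begin{remark}
Take $\theta=1/2$ and the complete graph, which is the setting of \cite[Theorem 1]{AAA}. The regret is $O(\sqrt{KT/N}+\log\log N)$, there are $O(\log\log N)$ rounds, and an agent exchanges $O(N\log K\log\log N)$ bits in total. On any graph, splitting each round into a constant number of rounds reduces the messages to $\lceil\log_2K\rceil$ bits, the size used in \cite{AAA}.
\end{remark}

\section{Extension to Few Arms per Agent}\label{sec:teams}

It remains to prove Theorem~\ref{thm:upper} when $s>N/\log^2N$ and $N$ exceeds a sufficiently large constant. The obstacle is the term $\log N$ in Lemma~\ref{lem:relay}. We remove it by letting small teams pool their samples before they issue a record. In this section an agent may send different messages to different neighbors.

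There are enough rounds to pay for this. Put $h=d(\sqrt N)$, so that $1\le h\le D$. Our schedule supports $2\theta N$ for $\theta=1/(2\log^2N)$. For large $N$, Lemma~\ref{lem:Lambda} and \eqref{eq:Lambda} give
\begin{equation}\label{eq:room}
B\ge h\log\log N .
\end{equation}

Call epoch $j$ \emph{late} if $\tau_j\ge\log^{-4}N$. There are $O(\log\log\log N)$ late epochs, and epoch $J$ is not one of them. All fine searches occur in late epochs, since they require $\tau_j^2\ge s/N$. Any other epoch has $x_j\le2N/\log N$, and hence
\begin{equation}\label{eq:early}
K/x_j+\log N\le3K/x_j .
\end{equation}
So only the late epochs need to be changed.

\emph{Teams.} Let $\gamma_0=1$, $\gamma_1=2$, and $\gamma_{\ell+1}=\gamma_\ell^2$ for $\ell\ge1$. Let $p$ be the least index with $\gamma_p\ge\log^2N$, and put $g=\gamma_p$. Then $p=O(\log\log\log N)$ and $g\le\log^4N\le\sqrt N$.

Choose a maximal set of roots at pairwise distances greater than $2h$, and grow a breadth-first forest from all roots simultaneously. Each tree has depth at most $2h$. It contains the ball of radius $h$ around its root, and so has at least $g$ agents. List each tree in depth-first preorder, and cut the list into \emph{teams} of $g$ consecutive members, with fewer than $g$ agents left over. A team \emph{owns} its members, and the last team of a tree also owns the leftover agents. Thus a team owns fewer than $2g$ agents, any two of which are within distance $4h$. For $0\le\ell\le p$, cut each team into \emph{$\ell$-groups} of $\gamma_\ell$ consecutive members. These partitions are nested.

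\emph{Blocks.} Consider a search with parameter $x$ in a late epoch $j$, and write $m=m_j$. Here $x\ge s/\log N\ge2g$. Put $x'=\lceil x/(2g)\rceil$, so that $x/2\le gx'\le x$. Partition the arms into $gx'$ blocks of size at most $\lceil2K/x\rceil$, and arrange them in $x'$ batches of $g$ blocks.

Let $\mathcal T_n$ be the set of teams that own an agent within distance $d_n(x)$ of $n$. Then $|\mathcal T_n|\ge x'$. In nondecreasing order of $d_n(x)$, select $\mathcal T_n$ if it is disjoint from the sets already selected. Give all $x'$ batches to different teams of each selected set, and arbitrary batches to the other teams. A team gives one block of its batch to each member.

Every $\mathcal T_n$ shares a team with a selected $\mathcal T_u$ for which $d_u(x)\le d_n(x)$. Hence each block is held by an agent whose distance from $n$ is at most
\[
d_n(x)+4h+2d_u(x)+4h\le3d_n(x)+8h .
\]
We increase $r_j$ by $8h$ in every late epoch. The rounds provided by Lemma~\ref{lem:two} then again suffice to reach $n$ from a holder of arm $1$.

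\emph{Team search.} Lines 3 and 4 of Algorithm~\ref{alg:main} are replaced as follows. Each member calls \Search\ with budget $m$ on its block and its incumbent. The returned arm is the \emph{candidate} of its $0$-group, and no record is created yet. Then, for $\ell=0,\dots,p$:
\begin{enumerate}
\item Each member plays the candidate of its $\ell$-group $\lceil m/\sqrt{\gamma_\ell}\rceil$ times. It computes $\lfloor\bar\mu/\eps\rfloor$, where $\bar\mu$ is the mean of these rewards. The \emph{total} of an $\ell$-group is the sum of these integers over its members.
\item If $\ell<p$, each $(\ell+1)$-group adopts the candidate of its $\ell$-group with the largest total. Totals are kept modulo $gM$ and compared like scores, with $gM$ in place of $M$.
\item If $\ell=p$, every member is offered the record formed by the team's candidate and the score $\lfloor\text{total}/g\rfloor-\lceil b'/\eps\rceil$, where $b'=\sqrt{12/m}$. The total modulo $gM$ determines this score modulo $M$.
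\end{enumerate}
Leftover agents, and agents waiting for messages, play their incumbents.

\begin{lemma}\label{lem:route}
All teams can carry out one level simultaneously in $4h$ rounds with messages of $O(\log K)$ bits.
\end{lemma}
\begin{proof}
Say that a group \emph{straddles} an agent $v$ if it has members both inside and outside the subtree of $v$. Subtrees and groups are intervals in the preorder, so at most two groups of each level straddle $v$.

In an upward pass of $2h$ rounds, $v$ sends two kinds of data to its parent. For each straddling $\ell$-group, it sends the candidate and the partial total within its subtree. For each straddling $(\ell+1)$-group, it sends the best candidate and total among the constituent $\ell$-groups that lie wholly in its subtree, if there are any. It can compute these from its own data and its children's messages. The result for each group is then known at the lowest common ancestor of its members.

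In a downward pass of $2h$ rounds, each $v$ receives the results for the at most two groups that straddle it. At level $p$, only the team totals need to be collected and returned. Every message holds a constant number of arms and residues modulo $gM\le K^{22}$.
\end{proof}

\begin{lemma}\label{lem:team}
In the modified algorithm, Lemma~\ref{lem:relay} still holds for the unchanged searches. For a team search in which member $u$ holds arm $1$, it holds with the bound $C\sqrt{K/(xm)}$. In both statements, only rounds that relay records are counted. A team search in epoch $j$ costs any agent at most
\[
C\big(m\delta_{j+1}+\sqrt{Km/x}\big)+(p+1)(4h+1).
\]
\end{lemma}
\begin{proof}
Enlarge $W$ by $3\eps$ plus the absolute errors of all the means $\bar\mu$. There are at most $N^4$ such means, each based on at least $TN^{-7}$ samples. So the bound $\|W\|_2\le CK^9\eps$ still holds. Every candidate is an arm returned by \Search, and $b'\le b_j$. Hence \eqref{eq:W} and \eqref{eq:bad} still hold. Each integer $\lfloor\bar\mu/\eps\rfloor$ is within $W/\eps$ of $\mu_1/\eps$. On $\mathcal E$, totals of the same level therefore differ by at most $2gK^{18}<gM/2$, and they are compared correctly.

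A team's score is based on $m'\ge m\sqrt g\ge m\log N$ fresh samples, so $e^{-m'b'^2/2}\le N^{-6}$. All rounding lowers the score, so the proof of \eqref{eq:U} applies. Thus \eqref{eq:inc} is available for every record, with the same bounds on its last two terms. This proves the first claim.

Fix a member, and let $c_\ell$ be the candidate of its $\ell$-group. For $\ell<p$, let $\eta_\ell$ be the largest absolute error of a pooled, unrounded mean among the $\ell$-groups inside its $(\ell+1)$-group. There are at most $\gamma_{\ell+1}$ of these means, each based on at least $m\sqrt{\gamma_\ell}$ fresh samples. The sub-Gaussian maximal inequality gives
\[
\sum_{\ell<p}\E\eta_\ell\le\sum_{\ell\ge0}\sqrt{\frac{2\log(2\gamma_{\ell+1})}{m\sqrt{\gamma_\ell}}}\le\frac C{\sqrt m}.
\]
On $\mathcal E$ we have $\Delta_{c_{\ell+1}}\le\Delta_{c_\ell}+2\eta_\ell+\eps$. Outside $\mathcal E$, every candidate has gap at most $W$. By \eqref{eq:bad} and $p\eps\le1/\sqrt m$,
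\begin{equation}\label{eq:tournament}
\E\Delta_{c_\ell}\le\E\Delta_{c_0}+C/\sqrt m\qquad\text{for }0\le\ell\le p .
\end{equation}

If the member holds arm $1$, then $\E\Delta_{c_0}\le C\sqrt{K/(xm)}$ by Lemma~\ref{lem:search}. Since $x\le K$, the team's score $Z^*$ satisfies
\[
\E|\mu_1-\eps Z^*|\le\E\Delta_{c_p}+1/\sqrt{m'}+b'+3\eps\le C\sqrt{K/(xm)} .
\]
The second claim now follows from \eqref{eq:inc}.

For an arbitrary member, the searched set contains its incumbent, so $\E\Delta_{c_0}\le\delta_{j+1}+C\sqrt{K/(xm)}$. Its call to \Search\ costs at most $4m\delta_{j+1}+C\sqrt{Km/x}$. Since $\sum_\ell\gamma_\ell^{-1/2}\le3$, playing the candidates costs at most $3m\max_\ell\E\Delta_{c_\ell}+p+1$, which is bounded by \eqref{eq:tournament}. Waiting for messages takes $4h(p+1)$ steps. A leftover agent plays its incumbent for at most $7m+(p+1)(4h+1)$ steps. This proves the last claim.
\end{proof}

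\begin{proof}[Completion of the proof of Theorem~\ref{thm:upper}]
By \eqref{eq:early} and Lemma~\ref{lem:team}, the bound \eqref{eq:delta} now holds with $K$ in place of $\bar K$. The cost \eqref{eq:cost} is unchanged, apart from an additive $O(hp)$ in each late epoch. A late epoch with $m_j=1$ spends only $O(hp)$ steps on its searches. Each late epoch also has $O(hp)$ extra rounds.

In total, the extra rounds and the extra regret are both
\[
O\big(h(\log\log\log N)^2\big)\le Ch\log\log N.
\]
This is at most $CB$ by \eqref{eq:room}, and it is at most $CD\log\log N$. The summation in the proof of Proposition~\ref{prop:basic} therefore gives $R_n(T)\le C\sqrt{KT/s}+CD\log\log(4N)$, with at most $CB$ rounds.
\end{proof}

\section{Evaluations}

We evaluate the speedup analytically on several networks. Given a schedule that supports $s$, put $z_0=0$, $z_{B+1}=1$ and $\alpha_r=sz_r$. For $w\in(z_{i-1},z_i]$ with $i\le r$, we have $\nu[w,z_r)\le r-i$. So \eqref{eq:support} implies
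\begin{equation}\label{eq:recursion}
\alpha_r^2\le\sum_{i=1}^r(\alpha_i-\alpha_{i-1})V_n(r-i)\quad\text{for }1\le r\le B+1,\qquad\alpha_{B+1}=s .
\end{equation}

\emph{Complete graph.} Here
\[
N^{1-2^{-B}}\le S_G(B)\le3N^{1-2^{-B}} .
\]
Indeed, \eqref{eq:recursion} gives $\alpha_r^2\le\alpha_r+N\alpha_{r-1}$, so $\alpha_r\le1+\sqrt{N\alpha_{r-1}}$. By induction, $\alpha_r\le3N^{1-2^{1-r}}$. Conversely, take $\alpha_r=N^{1-2^{1-r}}$ for $r\ge1$. For $z\le z_1=1/s$ we have $I_n(z)=z\ge sz^2$. For $z\in(z_r,z_{r+1}]$ with $r\ge1$, we have $I_n(z)\ge Nz_r=sz_{r+1}^2$.

\emph{Cycles and tori.} On a torus of fixed dimension $f$ with equal sides, $V_n(r)=\Theta(\min\{(r+1)^f,N\})$, and
\[
S_G(B)=\Theta\big(\min\{(B+1)^f,N\}\big).
\]
The upper bound follows from $I_n(1)\le V_n(B)$. For the lower bound, let $1\le x\le N$ and place $d(x2^{-j})$ entries at $2^{-j}$ for each $j\ge1$. This uses $O(x^{1/f})$ entries. For $z\in(2^{-j},2^{1-j}]$ it gives $I_n(z)\ge x4^{-j}\ge xz^2/4$. In particular, the centralized rate takes $\Theta(N^{1/f})=\Theta(D)$ rounds.

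\emph{Tree-like graphs.} Let $G$ be $(\beta+1)$-regular with $\beta\ge2$ and girth greater than $2B$. Then $\beta^r\le V_n(r)\le3\beta^r$ for $r\le B$, and
\[
\beta^{B/2}\le S_G(B)\le11\,\beta^{B/2}.
\]
For the lower bound, place all entries at $\beta^{-B/2}$. For the upper bound, let $X=\max_r\alpha_r\beta^{-r/2}$. At a maximizing $r$, \eqref{eq:recursion} gives $X^2\le3X\sum_{i\ge1}\beta^{-i/2}$. Hence $X\le3/(\sqrt\beta-1)$ and $s\le X\beta^{(B+1)/2}\le11\beta^{B/2}$. The speedup is only the square root of the number of reachable agents. Most of those agents are so far away that only their earliest samples can arrive.

\emph{Expanders and hypercubes.} Suppose that $d(\sqrt N)=\Omega(D)$. By \eqref{eq:Lambda}, $\Lambda_G(\theta)=\Theta(D\log\log N)$ for every fixed $\theta$ as $N$ grows. By Corollary~\ref{cor:optimal}, $\Theta(D\log\log N)$ rounds are then necessary and sufficient for regret $O(\sqrt{KT/N})$ at large $T$. The hypothesis holds for the complete graph. It holds for bounded-degree graphs with $D=O(\log N)$, since their balls grow at most exponentially. It also holds for the hypercube, where $N=2^D$ and $V_n(\lfloor D/10\rfloor)\le2^{0.47D}<\sqrt N$.

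\section{Conclusion}

For $K\ge N$ and large $T$, the speedup $S_G(B)$ determines the trade-off between prescheduled rounds and worst-case individual regret on every connected network, up to universal constant factors in each. Messages of $O(\log K)$ bits attain this trade-off, and longer messages cannot improve it. The centralized rate $O(\sqrt{KT/N})$ never needs more than $O(D\log\log N)$ rounds, and natural graphs need that many.

The constant factor in rounds matters when $S_G$ grows quickly, so we do not determine the regret at exactly $B$ rounds. Our results also do not cover $K<N$, unknown graphs, or rounds whose timing depends on the observed rewards.

\end{document}
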